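\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}{Definition}

\begin{document}
\title{\textbf{Superconvergence in the Central Limit Theorem for Bounded Functionals of a Stationary Semicircular Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_i\}$ be a stationary standard semicircular sequence with correlation function $\rho$, and let $U$ be a bounded, centered, real Borel function of Chebyshev rank $q$. Assume that $\sum_t|\rho(t)|^q<\infty$ and that the limiting variance is not zero. We prove that the normalized sums of the $U(X_i)$ superconverge to the semicircular law. For large $N$, the spectrum is a single interval whose endpoints tend to $\pm2$, and the law has a density which is analytic inside this interval and converges uniformly. We obtain first-order expansions of the endpoints and of the density, and rates in the total variation, Kolmogorov and all Wasserstein distances. For power-law correlations and even $q$, the exponent of the rate cannot be improved in general. We also prove that, at finitely many times, the partial sums converge strongly to a free Brownian motion. No smoothness of $U$ is needed.
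\end{abstract}

\noindent\textbf{AMS Subject Classifications:} 46L54 $\cdot$ 60F05 $\cdot$ 60G10

\section{Introduction}

For sums of freely independent variables, the central limit theorem holds in a much stronger sense than in classical probability. Bercovici and Voiculescu \cite{bv} discovered that, for bounded and identically distributed free summands, the law of the normalized sum eventually has a density, that the densities converge uniformly, and that the supports converge to $[-2,2]$. They named this behavior superconvergence. Kargin \cite{kargin} estimated the supports, Chistyakov and G\"otze \cite{cg} found asymptotic expansions, and J.-C. Wang \cite{jcwang} proved the convergence of densities for unbounded summands. All these works use the analytic theory of free convolution, which is not available when the summands are dependent.

A basic dependent model is
\[
S_N=\sum_{i=1}^N U(X_i),
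\]
where $\{X_i\}$ is a stationary semicircular sequence with correlation function $\rho$, and $U$ is a centered function of Chebyshev rank $q$. It is the free version of the Gaussian model of Breuer and Major \cite{bm} and of Giraitis and Surgailis \cite{gs}. Suppose that $\sum_t|\rho(t)|^q<\infty$ and that the limiting variance is not zero. For polynomials $U$, the semicircular limit theorem is due to Kemp, Nourdin, Peccati and Speicher \cite{knps} and to Nourdin and Taqqu \cite{nt}. Z. Wang \cite[Theorem 4.5]{wang} proved weak convergence for every continuous $U$.

Rates are known for special polynomials. When $U$ is one Chebyshev polynomial, the results of Bourguin and Campese \cite{bc} and of C\'ebron \cite{cebron} bound a smooth distance and the distance $W_2$ by the square root of the fourth free cumulant. Chen and Li \cite{cl} recently proved such a $W_2$ bound for two chaoses of opposite parity, and derived bounds in $W_p$ for finite $p$. For other kinds of dependence, described by mixing coefficients or by dependency graphs, Berry--Esseen estimates appear in \cite{austern} and \cite{dj}.

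In this paper we show that superconvergence holds under exactly the dependence assumptions of \cite{wang}, and for every bounded Borel function $U$. Let $Z_N$ be $S_N$ divided by its standard deviation, and let $\gamma_N$ be its third moment. The main result, Theorem \ref{main}, says that for large $N$ the law of $Z_N$ is
\[
\frac1{2\pi}\sqrt{(b_N-x)(x-a_N)}\;h_N(x)\,\mathbf 1_{[a_N,b_N]}(x)\,dx,
\]
where $h_N$ is analytic. Up to errors of an explicit order $\delta_N\to0$, the endpoints are $\pm2+\gamma_N$ and $h_N(x)$ is $1-\gamma_Nx$. If $\rho$ is summable, then $\delta_N$ has order $1/N$. The class of functions is the largest possible one for this conclusion, because $S_N$ is unbounded whenever $U$ is square integrable but not essentially bounded. Under the same assumptions, Theorem \ref{strong} gives the convergence of the operator norms of polynomials in the partial sum process. Theorem \ref{rates} gives the rate $|\gamma_N|+\delta_N$ in total variation and in $W_p$ for $1\le p\le\infty$. For slowly decaying correlations this can be smaller, by a power of $N$, than the square root of the fourth cumulant. So the rate improves on the earlier bounds even for polynomials.

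Everything follows from a bound $C^n\epsilon_N^{n-2}$, with $\epsilon_N\to0$, for the $n$-th free cumulant of $Z_N$. The point is that $C$ does not depend on $n$. One cannot take absolute values in the diagram formula, because the Chebyshev coefficients of a continuous function need not be summable. Truncation in $L^2$, which is used in \cite{wang}, gives no control of the spectrum. Instead, we regard a mixed moment as a polynomial in the correlations between distinct variables, and we bound a weighted sum of its coefficients by the supremum norm of $U$ (Lemma \ref{key}). This is the main new step. The diagram formula is then needed only to tell which monomials can occur. To sum over the indices, we use H\"older's inequality with exponents taken from a matroid polytope. In classical probability this idea is due to Avram, Brown and Fox \cite{ab,avram,af}. A free version of their graphical method was asked for in \cite[Section 5]{wang}.

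Section 2 collects the tools. Section 3 proves the cumulant estimate, Section 4 proves the limit theorems, and Section 5 treats the rates and their sharpness.

\section{Preliminaries}

Throughout, $(\mathcal A,\phi)$ is a $W^*$-probability space with a faithful normal trace. Thus the spectrum of a self-adjoint element equals the support of its law. We write $[n]=\{1,\dots,n\}$.

\subsection{Free Cumulants}

The facts in this subsection can be found in Lectures 11--13 and 21 of \cite{ns}. The joint free cumulant is
\begin{equation}\label{mobius}
R(Y_1,\dots,Y_n)=\sum_{\pi\in\mathcal{NC}(n)}\mathrm{Mob}(\pi,\widehat1)\prod_{B\in\pi}\phi\Big(\prod_{a\in B}Y_a\Big),
\end{equation}
where each inner product is taken in increasing order. The lattice $\mathcal{NC}(n)$ of non-crossing partitions has at most $4^n$ elements, and its M\"obius function is bounded by $4^n$ in absolute value. We put $R_n(Y)=R(Y,\dots,Y)$. The Cauchy transform $g(z)=\phi((z-Y)^{-1})$ of a self-adjoint element satisfies, for large $|z|$,
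\begin{equation}\label{rtransform}
1-zg(z)+\sum_{n\ge1}R_n(Y)g(z)^n=0.
\end{equation}

We will also use Nica's model of a joint distribution \cite{nica}. Let $L_1,\dots,L_d$ be the creation operators of an orthonormal basis, acting on the full Fock space over $\mathbb C^d$. Given $Y_1,\dots,Y_d\in\mathcal A$, put
\begin{equation}\label{model}
\widehat Y_j=L_j^*+\sum_{n\ge1}\ \sum_{j_1,\dots,j_{n-1}=1}^d R(Y_{j_1},\dots,Y_{j_{n-1}},Y_j)\,L_{j_{n-1}}\cdots L_{j_1}.
\end{equation}
Then the mixed moments of the $\widehat Y_j$ in the vacuum state equal those of the $Y_j$. A moment of order $m$ involves only the terms with $n\le m$. Hence the statement applies to the actual operators whenever the series converge in norm.

\subsection{The Diagram Formula in Free Probability}

Let $\omega(x)=\frac1{2\pi}\sqrt{4-x^2}\,\mathbf 1_{[-2,2]}(x)$. We use the same letter for the semicircular law. The Chebyshev polynomials are given by $U_0=1$, $U_1=x$ and $xU_k=U_{k+1}+U_{k-1}$. They form an orthonormal basis of $L^2(\omega)$, and $|U_k|\le k+1$ on $[-2,2]$.

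\begin{mydef}
A diagram $G$ on $[n]$, $n\ge2$, is a connected simple graph with vertex set $[n]$ and edge set $E$, together with integer multiplicities $l_e\ge1$ for $e\in E$, such that there are no two edges $\{a,b\}$ and $\{a',b'\}$ with $a<a'<b<b'$. The degree of a vertex $a$ is $d_a=\sum_{e\ni a}l_e$.
\end{mydef}

Let $\{X_i\}$ be a semicircular family with means zero and variances one. For $d_1,\dots,d_n\ge1$, the diagram formula (\cite[Theorem 3.16]{ansh}; see also \cite[Sections 2.3 and 4]{wang}) states that
\begin{equation}\label{diagram}
R\big(U_{d_1}(X_{i_1}),\dots,U_{d_n}(X_{i_n})\big)=\sum_G\ \prod_{e=\{a,b\}\in E}\phi(X_{i_a}X_{i_b})^{l_e},
\end{equation}
where $G$ runs over the diagrams with degrees $d_1,\dots,d_n$.

The formula is usually written as a sum over connected, inhomogeneous, non-crossing pairings. To pass from a diagram to a pairing, write at each vertex one closing bracket for every edge going left, followed by one opening bracket for every edge going right, counting multiplicities. Then match the brackets. This is a bijection. In particular, a diagram is determined by the $2n$ numbers of edges going left and right from its vertices.

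\subsection{The Forest Polytope}

Consider a connected simple graph on $[n]$ with edge set $E$. Its forest polytope $\mathcal P\subset\mathbb R^E$ is the convex hull of the indicator vectors of its forests. For $z\in[0,\infty)^E$ and $F\subset E$, write $z(F)=\sum_{e\in F}z_e$ and $|z|=z(E)$. Let $E(S)$ be the set of edges inside $S\subset[n]$. For a partition $\pi$ of $[n]$, let $\partial\pi$ be the set of edges joining different blocks. The following is Edmonds' theorem \cite{edmonds} for the graphic matroid; see also \cite[Chapters 40, 44 and 50]{schrijver}.

\begin{theorem}\label{edm}
A vector $z\ge0$ belongs to $\mathcal P$ if and only if $z(E(S))\le|S|-1$ for every nonempty $S\subset[n]$. Every coordinatewise maximal element of $\mathcal P$ has $|z|=n-1$. More generally, for $\xi\in[0,\infty)^E$, every maximal element of $\{z\in\mathcal P:z\le\xi\}$ satisfies
\begin{equation}\label{minmax}
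|z|=\min_\pi\big(n-|\pi|+\xi(\partial\pi)\big),
\end{equation}
where the minimum is over all partitions of $[n]$.
\end{theorem}

\section{Cumulant Estimates for Bounded Functionals}

\subsection{Notations}

Let $\{X_i\}_{i\ge1}$ be a centered semicircular family in $\mathcal A$ with $\phi(X_iX_j)=\rho(i-j)$, where $\rho(0)=1$ and $\rho(t)\to0$ as $|t|\to\infty$. Let $U$ be a bounded real Borel function on $[-2,2]$ with mean zero under $\omega$, and write
\[
U=\sum_{k\ge q}c_kU_k\quad\text{in }L^2(\omega),\qquad q\ge1,\quad c_q\ne0.
\]
The integer $q$ is the Chebyshev rank of $U$. By (\ref{diagram}), the covariance function of $\{U(X_i)\}$ is $\rho_U(t)=\sum_kc_k^2\rho(t)^k$. We use two conditions:
\[
\textbf{(A)}\quad\sum_{t\in\mathbb Z}|\rho(t)|^q<\infty,\qquad\qquad
\textbf{(B)}\quad\sigma^2=\sum_{t\in\mathbb Z}\rho_U(t)\ne0.
\]
Since $\rho_U(t)=\rho(t)^q(c_q^2+o(1))$, condition (A) is equivalent to $\sum_t|\rho_U(t)|<\infty$. So these are the conditions of \cite[Theorem 4.5]{wang}.

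If $|\rho(t)|=1$ for some $t>0$, then $X_{i+t}=\pm X_i$ for all $i$, which contradicts $\rho\to0$. We may therefore fix $r\in(0,1)$ such that
\[
|\rho(t)|\le r\qquad(t\ne0).
\]
For $a>0$, put $\Sigma_a=\sum_{|t|<N}|\rho(t)|^a$. This quantity depends on $N$. When $q\ge2$, define
\begin{equation}\label{params}
\epsilon_N=\bigg(\frac{\Sigma_1^{q/(q-1)}}{N}\bigg)^{1/2},\qquad
\beta_N=\frac{\Sigma_{3q/4}^2}{\sqrt N},\qquad
\delta_N=\frac{\Sigma_1\,\Sigma_{q-1/2}^2}{N}.
\end{equation}
When $q=1$, define $\epsilon_N=\beta_N=N^{-1/2}$ and $\delta_N=N^{-1}$. Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $U$ and $\rho$. They may change from line to line.

\begin{lemma}\label{small}
Under (A), we have $\epsilon_N\to0$, $\delta_N\to0$, $\beta_N^2\le C\delta_N$ and $\epsilon_N^{4q}\le C\delta_N$.
\end{lemma}

\begin{proof}
The case $q=1$ is clear, so let $q\ge2$. For $0<a<q$ and any integer $L\ge0$, H\"older's inequality gives
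\[
\Sigma_a\le2L+1+(2N)^{1-a/q}\Big(\sum_{|t|>L}|\rho(t)|^q\Big)^{a/q}.
\]
Hence $\Sigma_a=o(N^{1-a/q})$, and the two limits follow. H\"older's inequality also gives
\[
\Sigma_{3q/4}^4\le\Sigma_1\Sigma_{q-1/2}^2\Sigma_q,\qquad
\Sigma_1^{2q-1}\le(2N)^{2q-3}\Sigma_{q-1/2}^2 .
\]
The first inequality shows that $\beta_N^2\le C\delta_N$. The second shows that $\epsilon_N^{4(q-1)}\le C\delta_N$, which suffices because $\epsilon_N$ is bounded.
\end{proof}

\subsection{The Statement of the Estimate}

\begin{theorem}\label{cum}
Let $\{X_i\}$ and the bounded function $U$ be as in Section 3.1, and assume (A). Put
\[
A_n(N)=N^{-n/2}\sum_{i_1,\dots,i_n=1}^N\big|R\big(U(X_{i_1}),\dots,U(X_{i_n})\big)\big|.
\]
There is a constant $C$, depending only on $q$, $r$, $\|U\|_\infty$ and $\sum_t|\rho(t)|^q$, such that for all $N\ge1$,
\begin{align}
A_n(N)&\le C^n\epsilon_N^{n-2}\qquad(n\ge3),\label{cum1}\\
A_n(N)&\le C^n\delta_N\qquad\quad(n\ge4),\label{cum2}\\
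A_3(N)&\le C\beta_N.\label{cum3}
\end{align}
\end{theorem}

\subsection{A Detailed Proof of the Estimate}

\noindent\textbf{Step 1.}
We first treat the correlations as indeterminates. Let $\mathcal R$ be the ring of complex polynomials in commuting variables $\tau_{ij}$, $1\le i<j\le N$. Set $\tau_{ji}=\tau_{ij}$ and $\tau_{ii}=1$. For $p=\sum_\alpha p_\alpha\tau^\alpha\in\mathcal R$, define
\[
\|p\|_r=\sum_\alpha|p_\alpha|\,r^{|\alpha|}.
\]
This norm is submultiplicative. Note that $\|\tau_{ij}\|_r=r$ for $i\ne j$, while $\|\tau_{ii}\|_r=1$.

Let $\mathcal F$ be the free $\mathcal R$-module whose basis is the set of finite words in the alphabet $[N]$. Denote the empty word by $\Omega$, and the coefficient of $\Omega$ in $\zeta\in\mathcal F$ by $\varphi(\zeta)$. Define $\mathcal R$-linear maps on words by
\[
\ell_i\mathbf w=i\mathbf w,\qquad\ell_i^*\Omega=0,\qquad\ell_i^*(j\mathbf w)=\tau_{ij}\mathbf w.
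\]
The star is only a label here, and $\ell_i^*\ell_j=\tau_{ij}$. For a polynomial $u$ and $\mathbf i=(i_1,\dots,i_n)\in[N]^n$, put
\[
m_{\mathbf i}=\varphi\big(u(\ell_{i_1}+\ell_{i_1}^*)\cdots u(\ell_{i_n}+\ell_{i_n}^*)\,\Omega\big)\in\mathcal R.
\]
Expanding the product gives the free Wick formula. Consequently, the value of $m_{\mathbf i}$ at any real correlation matrix is $\phi(u(X'_{i_1})\cdots u(X'_{i_n}))$, where $\{X_i'\}$ is a semicircular family with that covariance.

\begin{lemma}\label{key}
Let $M=16/(1-r)^2$. For every polynomial $u$, every $n$ and every $\mathbf i\in[N]^n$,
\[
\|m_{\mathbf i}\|_r\le\big(M\|u\|_\infty\big)^n,
\]
where $\|u\|_\infty$ is the supremum of $|u|$ on $[-2,2]$.
\end{lemma}

\begin{proof}
Let $v$ be the unilateral shift on $\ell^2$, with basis $e_0,e_1,\dots$. Let $\mathcal T$ be the algebra spanned by the operators $v^av^{*b}$, $a,b\ge0$, equipped with the operator norm. These operators are linearly independent: apply a linear relation to $e_b$, where $b$ is the least exponent of $v^*$ which occurs. Since $\ell_i^*\ell_i=1$, the rule $v^av^{*b}\mapsto\ell_i^a\ell_i^{*b}$ defines a unital homomorphism on $\mathcal T$. We denote it by $T\mapsto T_{[i]}$.

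For a finitely supported $f=\sum_af_ae_a$, put
\[
Q_i=1-\ell_i\ell_i^*,\qquad\Lambda_i(f)=\sum_af_a\ell_i^aQ_i,\qquad D_{ij}=\ell_i^*Q_j=\ell_i^*-\tau_{ij}\ell_j^*.
\]
The map $\Lambda_i(f)$ is the image of the rank one operator $\langle\,\cdot\,,e_0\rangle f\in\mathcal T$. Therefore
\begin{equation}\label{same}
T_{[i]}\Lambda_i(f)=\Lambda_i(Tf),\qquad T_{[i]}\Omega=\Lambda_i(Te_0)\Omega.
\end{equation}
Directly from the definitions,
\begin{equation}\label{annih}
\ell_i^*\Lambda_j(f)=\tau_{ij}\Lambda_j(v^*f)+f_0D_{ij}.
\end{equation}
Iterating this identity, we get
\[
\ell_i^{*k}\Lambda_j(f)=\tau_{ij}^k\Lambda_j(v^{*k}f)+\sum_{a<k}f_a\tau_{ij}^a\,\ell_i^{*(k-a-1)}D_{ij}.
\]
The map $\ell_i^*$ shortens words. So the telescoping sum $\sum_{k\ge0}\ell_i^kQ_i\ell_i^{*k}$ is finite on each vector and equals the identity. It follows that $T_{[i]}=\sum_{k\ge0}\Lambda_i(Te_k)\ell_i^{*k}$. We use this expansion first for $T$ and then for $Tv^{a+1}$, and obtain
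\begin{equation}\label{different}
T_{[i]}\Lambda_j(f)=\sum_{k\ge0}\tau_{ij}^k\,\Lambda_i(Te_k)\Lambda_j(v^{*k}f)+\sum_{a\ge0}f_a\tau_{ij}^a\,(Tv^{a+1})_{[i]}D_{ij}.
\end{equation}
Both sums are finite.

Let $K=8/(1-r)$. We call an expression $\Lambda_{j_1}(f^{(1)})\cdots\Lambda_{j_s}(f^{(s)})\Omega$ a standard vector of length $s$ and cost $K^s\prod_k\|f^{(k)}\|_2$. For $\zeta\in\mathcal F$, let
\[
\nu_m(\zeta)=\inf\sum_k\|p_k\|_r\,\mathrm{cost}(\zeta_k).
\]
The infimum is over all finite representations $\zeta=\sum_kp_k\zeta_k$ in which $p_k\in\mathcal R$ and each $\zeta_k$ is standard of length at most $m$. It is infinite if there is no such representation. Clearly $\nu_m$ is subadditive, $\nu_m(p\zeta)\le\|p\|_r\nu_m(\zeta)$, and $\nu_{m+1}\le\nu_m$. Since $\varphi(\Lambda_j(f)\zeta)=f_0\varphi(\zeta)$, we also have $\|\varphi(\zeta)\|_r\le\nu_m(\zeta)$.

We claim that, for all $i$, all $T\in\mathcal T$ and all $m\ge0$,
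\begin{equation}\label{claim}
\nu_m(\ell_i^*\zeta)\le2\nu_m(\zeta),\qquad\nu_{m+1}(T_{[i]}\zeta)\le M\|T\|\,\nu_m(\zeta).
\end{equation}
We use induction on $m$. For $m=0$, the claim follows from $\ell_i^*\Omega=0$, (\ref{same}) and $K\le M$.

Let $m\ge1$. Shorter standard vectors are covered by the induction hypothesis. So it suffices to prove (\ref{claim}) for a standard vector $\zeta=\Lambda_j(f)\zeta'$ of length $m$, with its cost $\chi$ in place of $\nu_m(\zeta)$. Let $\chi'$ be the cost of $\zeta'$, so that $\chi=K\|f\|_2\chi'$. By the induction hypothesis, $\nu_{m-1}(D_{ij}\zeta')\le4\chi'$. Thus (\ref{annih}) gives
\[
\nu_m(\ell_i^*\zeta)\le\chi+4\|f\|_2\chi'=(1+4/K)\chi\le2\chi.
\]
If $i=j$, then (\ref{same}) gives $\nu_{m+1}(T_{[i]}\zeta)\le\|T\|\chi$. If $i\ne j$, then $\|\tau_{ij}\|_r=r$. We use (\ref{different}) and apply the induction hypothesis to the operators $Tv^{a+1}$, whose norms are at most $\|T\|$. This gives
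\[
\nu_{m+1}(T_{[i]}\zeta)\le\frac{K\|T\|\chi}{1-r}+\frac{\|f\|_2\,M\|T\|\,4\chi'}{1-r}
=\Big(\frac M2+\frac M2\Big)\|T\|\chi.
\]
The claim is proved.

Finally, take $T=u(v+v^*)$, which satisfies $\|T\|\le\|u\|_\infty$. Start from $\nu_0(\Omega)\le1$ and apply (\ref{claim}) $n$ times.
\end{proof}

\noindent\textbf{Step 2.}
Next we bound each joint cumulant by a sum over finitely many diagrams. Put $\hat\rho(0)=1$ and $\hat\rho(t)=|\rho(t)|/r$ for $t\ne0$, so that $0\le\hat\rho\le1$. Let $\mathcal G_n$ be the set of diagrams on $[n]$ in which all degrees are at least $q$ and all multiplicities are at most $q$.

\begin{lemma}\label{pointwise}
For $n\ge2$ we have $|\mathcal G_n|\le(64q^2)^n$, and
\begin{equation}\label{pw}
\big|R\big(U(X_{i_1}),\dots,U(X_{i_n})\big)\big|\le\big(16M\|U\|_\infty\big)^n\sum_{G\in\mathcal G_n}\ \prod_{e=\{a,b\}\in E}\hat\rho(i_a-i_b)^{l_e}.
\end{equation}
\end{lemma}

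\begin{proof}
A non-crossing simple graph on $[n]$ has at most $2n$ edges. By Section 2.2, it is determined by $2n$ nonnegative integers with sum at most $4n$. So there are at most $\binom{6n}{2n}\le64^n$ such graphs. Each has at most $q^{2n}$ choices of multiplicities.

We first prove (\ref{pw}) for a polynomial $u$ in the span of $\{U_k:k\ge q\}$. Define $p\in\mathcal R$ by formula (\ref{mobius}), with the polynomials of Step 1 in place of the moments. Lemma \ref{key} gives $\|p\|_r\le(16M\|u\|_\infty)^n$.

At every real correlation matrix, the value of $p$ is the corresponding joint cumulant, which can be computed by (\ref{diagram}) and multilinearity. These matrices include a real neighborhood of $\tau=0$, so the resulting formula is an identity of polynomials. Thus every monomial of $p$ has the form $\prod_{e=\{a,b\}}\tau_{i_ai_b}^{l_e}$ for some diagram whose degrees are at least $q$.

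Now evaluate at $\tau_{ij}=\rho(i-j)$. The absolute value of such a monomial $\tau^\alpha$ becomes $r^{|\alpha|}\prod_e\hat\rho(i_a-i_b)^{l_e}$. Replacing each $l_e$ by $\min(l_e,q)$ does not decrease the product, and it yields a diagram in $\mathcal G_n$. Hence the absolute value of the cumulant is at most $\|p\|_r$ times the sum in (\ref{pw}).

For general $U$, the theorems of Lusin and Weierstrass give polynomials which are bounded by $\|U\|_\infty$ on $[-2,2]$ and converge to $U$ in $L^2(\omega)$. Their components along $U_0,\dots,U_{q-1}$ tend to zero uniformly. After subtracting these components, we have polynomials $u_m$ of the kind treated above, with $u_m\to U$ in $L^2(\omega)$ and $\limsup_m\|u_m\|_\infty\le\|U\|_\infty$. Mixed moments are continuous for the $L^2$ norm on bounded subsets of $\mathcal A$. So (\ref{pw}) passes to the limit.
\end{proof}

It remains to estimate, uniformly over $G\in\mathcal G_n$, the sums
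\[
J_N(G)=\sum_{i_1,\dots,i_n=1}^N\ \prod_{e=\{a,b\}\in E}\hat\rho(i_a-i_b)^{l_e},
\]
because Lemma \ref{pointwise} gives
\begin{equation}\label{reduce}
A_n(N)\le C^nN^{-n/2}\max_{G\in\mathcal G_n}J_N(G).
\end{equation}

\noindent\textbf{Step 3.}
Put $V_a=\sum_{|t|<N}\hat\rho(t)^a$. Then $1\le V_a\le r^{-a}\Sigma_a$, and in particular $V_q\le C$. Fix $G\in\mathcal G_n$, and let $\mathcal P$ be the forest polytope of its underlying graph. We show that
\begin{equation}\label{holder}
J_N(G)\le N^{n-|z|}\prod_{e:\,z_e>0}V_{l_e/z_e}^{\,z_e}\qquad(z\in\mathcal P).
\end{equation}
Write $z=\sum_F\lambda_F\mathbf 1_F$ as a convex combination of forests with positive weights. Drop the factors with $z_e=0$, which are at most one. By H\"older's inequality,
\[
J_N(G)\le\prod_F\bigg(\sum_{i_1,\dots,i_n=1}^N\ \prod_{e=\{a,b\}\in F}\hat\rho(i_a-i_b)^{l_e/z_e}\bigg)^{\lambda_F}.
\]
The forest $F$ has $n-|F|$ components. Summing over its leaves one after another bounds the inner sum by $N^{n-|F|}\prod_{e\in F}V_{l_e/z_e}$. Since $\sum_{F\ni e}\lambda_F=z_e$, this proves (\ref{holder}).

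If $q=1$, take for $z$ the indicator of a spanning tree. Then $J_N(G)\le NV_1^{n-1}\le C^nN$, and the theorem follows from (\ref{reduce}). From now on, $q\ge2$.

\medskip
\noindent\textbf{Step 4.}
We prove (\ref{cum1}). The function $\psi(a)=(\log V_a-\log V_q)_+$ is convex and nonincreasing. It vanishes for $a\ge q$, and $e^{\psi(a)}\le V_a$. From (\ref{holder}),
\begin{equation}\label{holder2}
J_N(G)\le C^nN^{n-|z|}\exp\Big(\sum_{e:\,z_e>0}z_e\psi(l_e/z_e)\Big).
\end{equation}
All the arguments of $\psi$ here are at least one, because $z_e\le1\le l_e$. Define
\[
x_e=\frac{l_e}2\Big(\frac1{d_a}+\frac1{d_b}\Big),\qquad e=\{a,b\}.
\]
Then $|x|=n/2$ and $qx_e\le l_e$. For $|S|\ge2$ we have $x(E(S))\le|S|/2\le|S|-1$, so $x\in\mathcal P$.

Choose a maximal $z\in\mathcal P$ with $z\ge x$. It has $|z|=n-1$. By convexity, $\psi(a)\le\psi(1)(q-a)_+/(q-1)$ for $a\ge1$. Hence
\[
\sum_ez_e\psi(l_e/z_e)\le\frac{\psi(1)}{q-1}\sum_e(qz_e-l_e)_+\le\frac{q\,\psi(1)}{q-1}\big(|z|-|x|\big)=\frac{q\,\psi(1)}{q-1}\cdot\frac{n-2}2.
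\]
So $J_N(G)\le C^nN\big(\Sigma_1^{q/(q-1)}\big)^{(n-2)/2}=C^nN^{n/2}\epsilon_N^{n-2}$, and (\ref{cum1}) follows from (\ref{reduce}).

\medskip
\noindent\textbf{Step 5.}
We prove (\ref{cum2}). Let $n\ge4$ and $q'=q-\frac12$. Choose $y\ge x$ which is maximal in $\{y\in\mathcal P:y\le l/q'\}$. We check by (\ref{minmax}) that $|y|\ge n/2+1/q'$.

The partition with one block contributes $n-1\ge n/2+1$. Any other partition $\pi$ has, say, $s$ singletons and $m$ larger blocks, where $s+2m\le n$. The degree condition and connectedness give $2l(\partial\pi)\ge qs+m$. Therefore
\[
n-|\pi|+\frac{l(\partial\pi)}{q'}\ \ge\ \frac n2+\frac{n-s-2m}2+\frac{s+2m}{4q'}\ \ge\ \frac n2+\frac n{4q'}\ \ge\ \frac n2+\frac1{q'}.
\]
This proves the bound on $|y|$.

By moving $y$ along the segment towards $x$, we may assume that $|y|=n/2+1/q'$. Then, by moving from $y$ towards a maximal element of $\mathcal P$ above it, we find $z\in\mathcal P$ with $z\ge y$ and $|z|=n/2+1$. For this $z$,
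\[
\sum_e(q'z_e-l_e)_+\le q'(|z|-|y|)=q'-1,\qquad\sum_e(qz_e-l_e)_+\le q(|z|-|x|)=q.
\]
On $[1,\infty)$, the function $\psi$ lies below its piecewise linear interpolant at $1,q',q$. That is,
\[
\psi(a)\le B_1(q'-a)_++B_2(q-a)_+,
\]
where $B_2=2\psi(q')$ and $B_1(q'-1)+B_2(q-1)=\psi(1)$. Convexity gives $B_1\ge0$. It follows that
\[
\sum_ez_e\psi(l_e/z_e)\le B_1(q'-1)+B_2q=\psi(1)+2\psi(q').
\]
By (\ref{holder2}), $J_N(G)\le C^nN^{n/2-1}\Sigma_1\Sigma_{q'}^2$. This proves (\ref{cum2}).

Finally, let $n=3$ and $\xi=4l/(3q)$. In (\ref{minmax}), the partitions with one, two and three blocks contribute at least $2$, $1+4/3$ and $2$ respectively. So there is $z\in\mathcal P$ with $z\le\xi$ and $|z|=2$. Then (\ref{holder}) gives $J_N(G)\le NV_{3q/4}^2$. This proves (\ref{cum3}) and completes the proof of Theorem \ref{cum}.\qed

\section{Superconvergence Theorems in Free Probability}

Let $S_N=\sum_{i=1}^NU(X_i)$. Under (A) and (B), dominated convergence gives
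\[
\frac{\phi(S_N^2)}N=\sum_{|t|<N}\Big(1-\frac{|t|}N\Big)\rho_U(t)\longrightarrow\sigma^2>0.
\]
For large $N$, put $Z_N=S_N/\phi(S_N^2)^{1/2}$ and $\gamma_N=\phi(Z_N^3)$, and let $\mu_N$ be the law of $Z_N$.

\begin{theorem}\label{main}
Let $\{X_i\}$ be a stationary standard semicircular sequence, and let $U$ be a bounded, centered, real Borel function of Chebyshev rank $q$. Assume (A) and (B). Then, for all sufficiently large $N$, the spectrum of $Z_N$ is an interval $[a_N,b_N]\subset(-3,3)$, and $\mu_N$ has the density
\begin{equation}\label{density}
p_N(x)=\frac1{2\pi}\sqrt{(b_N-x)(x-a_N)}\;h_N(x)\,\mathbf 1_{[a_N,b_N]}(x).
\end{equation}
The function $h_N$ is holomorphic in $|z|<3$ and positive on $(-3,3)$. Moreover $|\gamma_N|\le C\beta_N$, and
\begin{equation}\label{expansion}
|a_N+2-\gamma_N|+|b_N-2-\gamma_N|+\sup_{|z|<3}|h_N(z)-1+\gamma_Nz|\le C\delta_N,
\end{equation}
where $\beta_N\to0$ and $\delta_N\to0$ are defined in Section 3.1. In particular, $p_N\to\omega$ uniformly on $\mathbb R$, all derivatives converge locally uniformly on $(-2,2)$, and $\|N^{-1/2}S_N\|\to2\sigma$.
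\end{theorem}

We need a lemma about measures with small cumulants. Its proof follows the idea of \cite{bv}, which is to invert the $R$-transform on a large disc. The use of a shifted explicit law to capture the first correction is in the spirit of \cite{cg}.

\begin{lemma}\label{analytic}
There are absolute constants $\eta_0,C_0>0$ with the following property. Let $Y\in\mathcal A$ be self-adjoint with mean zero and variance one. Put $\gamma=R_3(Y)$, and suppose that
\[
\eta:=\gamma^2+\sum_{n\ge4}6^n|R_n(Y)|\le\eta_0.
\]
Then the law of $Y$ has the density $\frac1{2\pi}\sqrt{(b-x)(x-a)}\,h(x)\mathbf 1_{[a,b]}(x)$, where $[a,b]\subset(-3,3)$, the function $h$ is holomorphic in $|z|<3$ and positive on $(-3,3)$, and
\[
|a+2-\gamma|+|b-2-\gamma|+\sup_{|z|<3}|h(z)-1+\gamma z|\le C_0\eta.
\]
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute, and $\eta_0$ is taken small. Define
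\[
F(z,w)=1-zw+\sum_{n\ge2}R_n(Y)w^n,\qquad F_0(z,w)=1-zw+\frac{w^2}{1-\gamma w}.
\]
For $|w|\le5$, both $F-F_0$ and $\partial_w(F-F_0)$ are $O(\eta)$. Also, both $F$ and $F_0$ differ from $1-zw+w^2$ by $O(\sqrt\eta)$.

If $|z|\le4$ and $|w|=5$, then $|w^2|-|1-zw|\ge4$. So $|F|,|F_0|\ge3$ there. By Rouch\'e's theorem, $F(z,\cdot)$ has exactly two zeros $w_1,w_2$ in $|w|<5$, counted with multiplicity, and so does $F_0(z,\cdot)$. The formula
\[
w_1^k+w_2^k=\frac1{2\pi i}\oint_{|w|=5}w^k\,\frac{\partial_wF(z,w)}{F(z,w)}\,dw
\]
shows that $A(z)=w_1+w_2$ and $D(z)=(w_1-w_2)^2$ are holomorphic in $|z|<4$ and real for real $z$. It also shows that $D=D_0+O(\eta)$, where $D_0$ is formed in the same way from $F_0$. The zeros of $F_0$ solve $(1+\gamma z)w^2-(z+\gamma)w+1=0$. Therefore
\[
D_0(z)=\frac{(z-\gamma)^2-4}{(1+\gamma z)^2}.
\]

By Rouch\'e's theorem again, $D$ has exactly two zeros in $|z|\le7/2$, namely $a=-2+\gamma+O(\eta)$ and $b=2+\gamma+O(\eta)$. They are real, because the set of zeros is invariant under conjugation. On the circle $|z|=7/2$,
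\[
\frac{D(z)}{(z-a)(z-b)}=\frac1{(1+\gamma z)^2}+O(\eta).
\]
By the maximum principle, the same holds inside the circle. Let $h$ be the principal square root of this quotient. Then $h$ is positive on $(-3,3)$, and $h(z)=1-\gamma z+O(\eta)$.

It remains to identify the Cauchy transform $g$ of $Y$. If $|z|>5/2$ and $|w|=1$, then $|F(z,w)+zw|\le2+O(\sqrt\eta)<|zw|$. So $F(z,\cdot)$ has a unique zero in the unit disc. This zero is holomorphic in $|z|>5/2$ and real for real $z$. By (\ref{rtransform}), it equals $g(z)$ for large $|z|$, and hence whenever $|z|>5/2$ and $\operatorname{Im}z>0$. By Stieltjes inversion, the law of $Y$ is carried by $[-5/2,5/2]$.

For $5/2<|z|<4$ and $\operatorname{Im}z>0$, the value $g(z)$ is one of $w_1,w_2$. So $(2g-A)^2=D$ there, and by analytic continuation this holds on the whole upper half of the disc $|z|<4$. Thus, with one choice of sign and with principal square roots,
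\[
g(z)=\tfrac12\Big(A(z)\pm h(z)\sqrt{z-a}\,\sqrt{z-b}\Big)\qquad(|z|<3,\ \operatorname{Im}z>0).
\]
The right side extends continuously to $(-3,3)$. So the law has the density $-\pi^{-1}\operatorname{Im}g$. This density vanishes outside $[a,b]$, and on $[a,b]$ it equals $\mp\frac1{2\pi}h(x)\sqrt{(b-x)(x-a)}$. Positivity determines the sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For large $N$ we have $\phi(S_N^2)\ge\sigma^2N/2$. By multilinearity, $|R_n(Z_N)|\le C^nA_n(N)$. Since $Z_N$ is centered, $\gamma_N=R_3(Z_N)$, and so $|\gamma_N|\le C\beta_N$. Theorem \ref{cum} now gives
\[
\gamma_N^2+\sum_{n\ge4}6^n|R_n(Z_N)|\le C\beta_N^2+\sum_{n=4}^{4q+1}C^n\delta_N+\sum_{n\ge4q+2}C^n\epsilon_N^{n-2}.
\]
Since $\epsilon_N\to0$, the last series is $O(\epsilon_N^{4q})$ for large $N$. By Lemma \ref{small}, the right side is $O(\delta_N)$ and tends to zero. Lemma \ref{analytic} gives (\ref{density}) and (\ref{expansion}). The spectrum is $[a_N,b_N]$ because $\phi$ is faithful. The final assertions follow from (\ref{density}), (\ref{expansion}) and Cauchy's estimates.
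\end{proof}

The boundedness of $U$ cannot be dropped from this theorem. Suppose only that $U\in L^2(\omega)$, and let $\mathbb E_1$ be the conditional expectation onto the von Neumann algebra generated by $X_1$. For $j\ge2$, formula (\ref{diagram}) gives
\[
\mathbb E_1\,U(X_j)=\sum_kc_k\,\rho(j-1)^k\,U_k(X_1).
\]
This series converges in norm, because $|\rho(j-1)|\le r<1$. Hence $U(X_1)-\mathbb E_1S_N$ is bounded. If $S_N$ is bounded for a single $N$, then $U$ must be essentially bounded.

We now turn to the process $B_N(t)=S_{\lfloor Nt\rfloor}/(\sigma\sqrt N)$. For polynomials $U$, the convergence of its mixed moments is proved in \cite[Theorem 1.2]{nt}. The next theorem adds the convergence of norms and allows all bounded $U$.

\begin{theorem}\label{strong}
Keep the assumptions of Theorem \ref{main}, and let $B$ be a standard free Brownian motion. Let $0<t_1<\dots<t_d$. Then the mixed moments of $(B_N(t_1),\dots,B_N(t_d))$ converge to those of $(B(t_1),\dots,B(t_d))$. Moreover, for every $k$ and every non-commutative polynomial $P$ with coefficients in $M_k(\mathbb C)$,
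\[
\big\|P\big(B_N(t_1),\dots,B_N(t_d)\big)\big\|\longrightarrow\big\|P\big(B(t_1),\dots,B(t_d)\big)\big\|.
\]
\end{theorem}

\begin{proof}
In this proof the constants may depend on the times. Put $t_0=0$ and
\[
Y_j=\frac{B_N(t_j)-B_N(t_{j-1})}{\sqrt{t_j-t_{j-1}}},\qquad s_j=L_j+L_j^*.
\]
The $s_j$ are free standard semicircular elements. After a linear change of variables, it suffices to compare $Y=(Y_1,\dots,Y_d)$ with $s=(s_1,\dots,s_d)$.

The $Y_j$ are centered. Since $\rho_U$ is summable, their covariance matrix tends to the identity. For $n\ge3$, estimate (\ref{cum1}) with $N'=\lfloor Nt_d\rfloor$ gives $|R(Y_{j_1},\dots,Y_{j_n})|\le C^n\epsilon_{N'}^{n-2}$. So the series (\ref{model}) converge in norm for large $N$, and
\[
\|\widehat Y_j-s_j\|\le o(1)+\sum_{n\ge3}d^{n-1}C^n\epsilon_{N'}^{n-2}\longrightarrow0.
\]
This proves the convergence of the mixed moments.

Let $H=P^*P$, where the variables are treated as self-adjoint. For each $m$, the number $(\mathrm{tr}_k\otimes\phi)(H(Y)^m)$ equals the corresponding vacuum moment of $H(\widehat Y)$. So it is at most $\|H(\widehat Y)\|^m$. The operator $H(Y)$ is positive and the trace is faithful. Letting $m\to\infty$, we obtain
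\[
\|P(Y)\|^2\le\|H(\widehat Y)\|\longrightarrow\|H(s)\|=\|P(s)\|^2.
\]
In the other direction, the convergence of moments shows that $\liminf_N\|P(Y)\|^2$ is at least the $m$-th root of the $m$-th moment of $H(s)$. The vacuum state is faithful on the $C^*$-algebra generated by $s$, so these roots tend to $\|P(s)\|^2$.
\end{proof}

\section{Rates of Convergence and Their Sharpness}

In this section, $\mathrm{dist}$ denotes any one of the total variation distance $d_{TV}$, the Kolmogorov distance $d_K$, and the Wasserstein distances $W_p$ with $1\le p\le\infty$. For one Hermite polynomial of a Gaussian sequence, the role of the third and fourth cumulants was identified by Bierm\'e, Bonami, Nourdin and Peccati \cite{bbnp}. The quantity $\beta_N$ also appears in their estimate of the third cumulant.

\begin{theorem}\label{rates}
Under the assumptions of Theorem \ref{main}, for all sufficiently large $N$,
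\[
c\big(|\gamma_N|+|R_4(Z_N)|\big)\le\mathrm{dist}(\mu_N,\omega)\le C\big(|\gamma_N|+\delta_N\big).
\]
In particular, $\mathrm{dist}(\mu_N,\omega)=O(\beta_N+\delta_N)$.
\end{theorem}

\begin{proof}
Both measures are carried by $[-3,3]$. So $W_1\le6d_K\le6d_{TV}$ and $W_1\le W_p\le W_\infty$. It is therefore enough to bound $W_1$ from below, and $d_{TV}$ and $W_\infty$ from above. The integrals of $x^3$ and $x^4$ against $\mu_N-\omega$ are $\gamma_N$ and $R_4(Z_N)$. These two functions are Lipschitz on $[-3,3]$, which gives the lower bound.

Put $\theta=|\gamma_N|+\delta_N$. Let $\Phi(x)=\lambda x+m$ be the increasing affine map of $[-2,2]$ onto $[a_N,b_N]$. By Theorem \ref{main}, $|\lambda-1|+|m|\le C\theta$. Moreover $\mu_N=\Phi_*\nu$, where $\nu$ has the density
\[
\lambda^2h_N(\Phi(x))\,\omega(x)=(1+O(\theta))\,\omega(x).
\]
Thus $d_{TV}(\mu_N,\Phi_*\omega)\le C\theta$. The function $\omega$ is absolutely continuous, with compact support and an integrable derivative. Hence also $d_{TV}(\Phi_*\omega,\omega)\le C\theta$.

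For $W_\infty$, we have $W_\infty(\mu_N,\nu)\le C\theta$. Let $F_\nu$ and $F_\omega$ be the distribution functions. Integrating the density from either endpoint gives
\[
|F_\nu-F_\omega|\le C\theta\min(F_\omega,1-F_\omega).
\]
The function $\omega$ is even and increases on $[-2,0]$, so $\min(F_\omega,1-F_\omega)\le2\omega$. This means that $(F_\omega^{-1})'(u)\le2/\min(u,1-u)$. Once $C\theta\le1/2$, the mean value theorem yields $|F_\omega^{-1}(F_\nu(x))-x|\le4C\theta$ on $(-2,2)$. The map $F_\omega^{-1}\circ F_\nu$ transports $\nu$ to $\omega$, so $W_\infty(\nu,\omega)=O(\theta)$.
\end{proof}

\begin{corollary}\label{power}
Keep the assumptions of Theorem \ref{main}.
\begin{enumerate}
\item If $\sum_t|\rho(t)|<\infty$, then $\mathrm{dist}(\mu_N,\omega)=O(N^{-1/2})$. If in addition $U$ is odd, then $\mathrm{dist}(\mu_N,\omega)=O(N^{-1})$.
\item If $q\ge2$ and $|\rho(t)|\le C(1+|t|)^{-\alpha}$ with $\alpha>1/q$, then
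\[
\mathrm{dist}(\mu_N,\omega)\le N^{-\vartheta+o(1)},\qquad\vartheta=\min\Big\{\frac12,\ \alpha,\ \frac32(q\alpha-1)\Big\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, $\beta_N=O(N^{-1/2})$ and $\delta_N=O(N^{-1})$. If $U$ is odd, then $\gamma_N=0$, because $\{-X_i\}$ has the same distribution as $\{X_i\}$.

In the second case, $\Sigma_a\le N^{(1-a\alpha)_++o(1)}$. Substituting in (\ref{params}), we find
\[
\beta_N\le N^{o(1)}\big(N^{-1/2}+N^{3(1-q\alpha)/2}\big),\qquad
\delta_N\le N^{o(1)}\big(N^{-1}+N^{-\alpha}+N^{2(1-q\alpha)}\big).\qedhere
\]
\end{proof}

Both rates in the first part are attained when the $X_i$ are free. In that case $R_n(Z_N)$ is a positive multiple of $N^{1-n/2}R_n(U(X_1))$, and we have $R_3(U_2(X_1))=1$ and $R_4(U_3(X_1))=2$. The next result deals with power-law correlations. We write $\asymp$ for two-sided bounds with positive constants. Correlation functions of the kind assumed below exist, since $(1+|t|)^{-\alpha}$ is positive definite by P\'olya's criterion.

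\begin{proposition}\label{sharp}
Let $q\ge2$ and $U=U_q+U_{q+1}$, and suppose that $\rho(t)\asymp(1+|t|)^{-\alpha}$ with $\alpha>1/q$. Then (A) and (B) hold, and for large $N$:
\begin{enumerate}
\item if $q$ is even, then $\mathrm{dist}(\mu_N,\omega)\ge cN^{-\vartheta}$;
\item for any $q\ge2$, if $\alpha<1$ and $\alpha\ne2/(2q-1)$, then $R_4(Z_N)\asymp\delta_N$ and $\mathrm{dist}(\mu_N,\omega)\asymp|\gamma_N|+\delta_N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition (A) is clear, and (B) holds because $\rho>0$. All terms in (\ref{diagram}) are nonnegative, and $\rho(i-j)\ge cN^{-\alpha}$ for $i,j\in[N]$.

Consider the path $1,2,3,4$ with multiplicities $q,1,q$. Its degrees are $q,q+1,q+1,q$. Keeping only the indices with $i_1=i_2$ and $i_3=i_4$, we get $R_4(S_N)\ge cN^{2-\alpha}$. The cycle on four vertices with multiplicities $q-1,1,q-1,1$ gives $R_4(S_N)\ge cN^{4-2q\alpha}$. Hence
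\begin{equation}\label{r4}
R_4(Z_N)\ge c\big(N^{-\alpha}+N^{2(1-q\alpha)}\big).
\end{equation}
If $q$ is even, the triangle with multiplicities $q/2$ contributes at least $N$ to $R_3(S_N)$, through the indices $i_1=i_2=i_3$. Its full contribution is also at least $cN^{3-3q\alpha/2}$. Hence $\gamma_N\ge c(N^{-1/2}+N^{3(1-q\alpha)/2})$. The first assertion now follows from (\ref{r4}) and Theorem \ref{rates}.

If $\alpha<1$ and $\alpha\ne2/(2q-1)$, then $\Sigma_1\asymp N^{1-\alpha}$ and $\Sigma_{q-1/2}\asymp N^{(1-(q-1/2)\alpha)_+}$. So the right side of (\ref{r4}) has the order of $\delta_N$. The second assertion follows from (\ref{cum2}) and Theorem \ref{rates}.
\end{proof}

This example also allows a direct comparison with the fourth moment method. Here $Z_N$ is a sum of two Wigner integrals of opposite parity with symmetric kernels, so \cite[Theorem 1.1]{cl} gives $W_2(\mu_N,\omega)\le CR_4(Z_N)^{1/2}$. By (\ref{r4}), that bound is no smaller than $cN^{-\min\{\alpha/2,\,q\alpha-1\}}$. For every $\alpha\in(1/q,1)$, the exponent $\vartheta$ of Corollary \ref{power} is strictly larger than $\min\{\alpha/2,\,q\alpha-1\}$.

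\end{document}
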